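\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\trace}{\mathrm{tr}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\what}[1]{\widehat{#1}}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{assumption}[theorem]{\bf Assumption}

\title{\LARGE\bf A Short Proof of the Sample Complexity Bound\\
for Centered Active Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the sample complexity upper bound
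of Ito and Proutiere for linear system identification with centered active
excitation. The normal equations of least squares are encoded in a single
random quadratic form, so that one tail bound controls the estimation error
and self-normalized martingales are not needed. The cost of designing the
input from an estimated model follows from two identities for the Lyapunov
equation. The resulting bound has smaller remainder terms, allows dependent
noise components, and holds without resetting the state. We also make
explicit a condition on the process noise that the original proof uses
tacitly, and show that it cannot be omitted.
\end{abstract}

\section{Introduction}

The amount of data needed to identify a dynamical system depends on how the
system is excited. A basic model for studying this dependence is
\begin{equation}\label{eq:lti}
 x_{t+1}=Ax_t+Bu_t+w_t,\qquad t\ge0,
\end{equation}
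with state $x_t\in\bbR^{n_x}$, input $u_t\in\bbR^{n_u}$, and process noise
$w_t$. A learner who knows $B$ chooses the inputs and observes the states.
The aim is to estimate $A$ to accuracy $\eps$ with probability at least
$1-\delta$.

Without inputs, the finite-time behavior of the least-squares estimator
(LSE) is well understood \cite{Simchowitz,Sarkar,JP}. Optimized periodic
inputs were analyzed in \cite{WJ}. For centered random inputs, Ito and
Proutiere \cite{IP} proposed a two-phase algorithm that selects the input
covariance by semidefinite programming. Their main result
\cite[Theorem~9]{IP} bounds its sample complexity, with a leading term that
matches their lower bound in its dependence on $\eps$, $\delta$, $n_x$,
and $A$.

Their proof has a probabilistic part and a deterministic part. The first is
imported from \cite{JP} and splits the error of the LSE into two factors.
One factor is bounded by the Hanson--Wright inequality \cite{RV} and a net
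argument. The other requires a self-normalized martingale inequality
\cite{APS}, a determinant estimate, and a second net. The deterministic
part combines a perturbation lemma for finite-time Gramians, a decay
estimate for $\|A^k\|$, and four successive eigenvalue comparisons.

In this paper, we simplify both parts. We do not split the error. Instead,
we observe that the LSE is accurate whenever one centered quadratic form on
$\bbR^{2n_x}$ is small, and we bound this form with one elementary tail
estimate and one net. In the deterministic part, one identity accounts for
the model error and another for the finite horizon. Every step is proved
here, apart from textbook facts such as the size of a net of the sphere.

The outcome is Theorem~\ref{thm:main}, whose sufficient condition is implied
term by term by that of \cite{IP}. The argument also removes the state reset
(Corollary~\ref{cor:reset}), a problem left open in \cite{IP}. One hypothesis
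needs care. The proof in \cite{IP} uses a sub-Gaussian bound on $w_t$ that
is automatic for Gaussian noise but is missing from the printed statement.
We state it explicitly, and Section~\ref{sec:example} shows that the
statement is false without it. We do not revisit the lower bounds.

\paragraph*{Related work}
We know of no proof of the theorem other than that of \cite{IP}. From it we
keep the conditioning on the first phase, the Lyapunov test for stability,
and the comparison of two maximizers. Normalization by the expected Gram
matrix and the Toeplitz representation of the trajectory come from
\cite{JP}. The two-factor analysis of the LSE is surveyed in
\cite{Tutorial}. Zhou and Tu \cite{ZT} refine it by a second-order expansion
and noncommutative martingale inequalities, which gives sharper rates for
anisotropic noise.

Keeping the noise term and the Gram matrix in one expression is in the
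spirit of the basic inequality for least squares \cite{LRS},
\cite[Section~6]{Tutorial}. Basu and Michailidis \cite{BM} bound the two
separately as quadratic forms, for stationary Gaussian processes. Our tail
estimate, Lemma~\ref{lem:quad}, is a block inequality of Hanson--Wright
type. Its proof adapts the Gaussian replacement argument of Ziemann
\cite{Ziemann} and uses the Gaussian linearization of a square, as in
\cite{HKZ}. Measuring sensitivity by the norm of the inverse Lyapunov
operator is classical \cite{GLKH}. What we add is the reduction to a single
form, together with the observation that causality and time invariance
control its diagonal blocks. This lets us treat the regression noise and the
noise driving the state as one vector, although they are dependent.

\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms,
$\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\succeq$ for the positive
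semidefinite order. A matrix is stable if its spectral radius is less than
one. A random vector $\xi$ is $\nu$-sub-Gaussian if
$\bbE[e^{b^\top\xi}]\le e^{\nu^2\|b\|^2/2}$ for every $b$. Such a vector has
mean zero.

\section{Sample Complexity under Centered Active Excitation}

This section recalls the algorithm of \cite{IP}, states the bound, and
compares it with the original statement.

\subsection{Problem Setting}
Let $A$ be stable and $x_0=0$. Let $\calF_t$ be generated by
$\{u_s,w_s\}_{s<t}$. The vectors $w_t$ are i.i.d.\ with mean zero and
covariance $I$, and $w_t$ is independent of $(\calF_t,u_t)$. Given a power
budget $\bar u$, the admissible input covariances form the set
$\calU:=\{U\succeq0:\trace(U)\le\bar u\}$. For $U\in\calU$, put
$Q_U:=I+BUB^\top$ and
\begin{align*}
 P_A(U)&:=\sum_{k=0}^\infty A^kQ_U(A^k)^\top,\\
 G_N(U)&:=\sum_{s=1}^N\sum_{k=0}^{s-1}A^kQ_U(A^k)^\top .
\end{align*}
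The design objective is $J_A(U):=\lmin(P_A(U))$, and $J^*$ is its maximum
over $\calU$. Let $T_N(U)$ be the block lower triangular matrix with
$(r,s)$ block $A^{r-s}Q_U^{1/2}$ for $1\le s\le r\le N$. In \cite{IP},
$P_A(U)$ is written $\Gamma_\infty(A)+\Xi_\infty(A,U)$ and $T_{t-1}(U)$ is
written $\Gamma_U$. Finally, set
\begin{align*}
 \Gamma&:=P_A(0), & g&:=\|\Gamma\|\ge1,\\
 \kappa&:=1+\|B\|^2\bar u, &
 \bar\gamma&:=\kappa\Bigl(\sum_{k=0}^\infty\|A^k\|\Bigr)^2 .
\end{align*}
Since $Q_U\preceq\kappa I$, every $U\in\calU$ satisfies
\begin{equation}\label{eq:basic}
 \|P_A(U)\|\le\kappa g,\qquad \|T_N(U)\|^2\le\bar\gamma .
\end{equation}
For the second bound, write $T_N(U)$ as the sum of its block diagonals.

The LSE based on a trajectory of length $t$ is
\begin{equation}\label{eq:lse}
 \what A_t:=\Bigl(\sum_{s=0}^{t-1}(x_{s+1}-Bu_s)x_s^\top\Bigr)
 \Bigl(\sum_{s=0}^{t-1}x_sx_s^\top\Bigr)^\dagger,
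\end{equation}
where $\dagger$ denotes the pseudoinverse.

\paragraph*{Estimation algorithm \cite[Algorithm~1]{IP}}
Fix an initial horizon $t_0$.
\begin{enumerate}
\item For $t<t_0$, apply centered inputs with covariance
$U_0:=(\bar u/n_u)I$. Compute $\what A_{t_0}$.
\item Let $\bar A:=\what A_{t_0}$ if this matrix is stable, and otherwise
let $\bar A$ be a stable projection of it. Choose $\what U\in\calU$
maximizing $J_{\bar A}$.
\item Reset $x_{t_0}$ to $0$. For $t\ge t_0$, apply centered inputs with
covariance $\what U$ given $\calF_{t_0}$. For $t>t_0$, return
\eqref{eq:lse} with both sums starting at $s=t_0$.
\hfill$\diamondsuit$
\end{enumerate}

Define $\eta_t:=Q_U^{-1/2}(Bu_t+w_t)$, where $U=U_0$ for $t<t_0$ and
$U=\what U$ for $t\ge t_0$.

\begin{assumption}[Sub-Gaussianity]\label{ass:subg}
There are constants $1\le\nu\le\sigma$ such that, for every $t$ and
conditionally on $\calF_t$, the vector $\eta_t$ is $\nu$-sub-Gaussian with
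covariance $I$, and $w_t$ is $\sigma$-sub-Gaussian.
\hfill$\diamondsuit$
\end{assumption}

For Gaussian inputs and noise, this holds with $\nu=\sigma=1$. The
components of $\eta_t$ need not be independent.

\subsection{Sample Complexity Upper Bound}

\begin{theorem}[Sample complexity upper bound]\label{thm:main}
Let Assumption~\ref{ass:subg} hold. Fix $C\ge10^6\nu^2\sigma^2$, $\eps>0$,
and $\delta\in(0,1)$, and put $L:=\log(2/\delta)+n_x$. Suppose that $t_0$
and $\eps_0\in(0,g^{-3/2}/4]$ satisfy
\begin{multline}\label{eq:initial}
 \lmin(G_{t_0-1}(U_0))\\
 \ge C\max\{\eps_0^{-2},\|T_{t_0-1}(U_0)\|^2\}\,L .
\end{multline}
Then the algorithm achieves $\bbP(\|\what A_t-A\|>\eps)\le\delta$ whenever
\begin{multline}\label{eq:main}
 (t-1)J^*\ge C\max\{\eps^{-2},\bar\gamma\}\,L\\
 +\kappa g\bigl(24g^{3/2}(t-1)\eps_0+t_0+g-1\bigr).
\end{multline}
Its inputs satisfy $\bbE[\|u_t\|^2]\le\bar u$ at all times.
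\hfill$\diamondsuit$
\end{theorem}

We check that this gives \cite[Theorem~9]{IP}. There, $\eps_0$ is the
smallest number satisfying \eqref{eq:initial}, and it is also required to be
at most $g^{-3/2}/4$. After multiplication by $J^*$, the sufficient
condition \cite[(15)]{IP} reads
\begin{multline}\label{eq:original}
 (t-1)J^*\ge C\max\{\eps^{-2},\bar\gamma\}\,L\\
 +\kappa g^2\bigl(64g(t-1)\eps_0+t_0+g-1\\
 +(t-1)(1-g^{-1})^{t-1}\bigr).
\end{multline}
Since $g\ge1$, condition \eqref{eq:original} implies \eqref{eq:main}.

It remains to compare the hypotheses and the constant, which is $C=c'K^4$ in
\cite{IP} with $c'$ universal. In that work, the vectors $\eta_t$ within a
phase are independent and have independent components of $\psi_2$-norm at
most $K$. Here, as in the original proof, the inputs of a phase are
understood to be drawn independently of its noise, and the hypotheses on the
second phase are conditional on the first. A centered variable of
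$\psi_2$-norm at most $K$ is $c_0K$-sub-Gaussian for a universal $c_0$
\cite[Proposition~2.5.2]{Vershynin}. Hence we may take $\nu=c_0K$.

The original proof also applies the self-normalized bound of \cite{JP} to
$\sum_sw_sx_s^\top$, treating $w_t$ as sub-Gaussian with a constant of order
$K$. Under this tacit hypothesis, $\sigma$ is of order $K$, and
Theorem~\ref{thm:main} gives exactly $C=c'K^4$.

Without the tacit hypothesis, Theorem~\ref{thm:main} still applies. Indeed,
$u_t$ is centered and independent of $w_t$, so Jensen's inequality gives
\[
 \bbE[e^{b^\top w_t}]\le\bbE[e^{b^\top(Bu_t+w_t)}]
 \le e^{\kappa\nu^2\|b\|^2/2}.
\]
We may therefore take $\sigma=\nu\sqrt\kappa$ and $C=c'\kappa K^4$.
Section~\ref{sec:example} shows that in this generality no constant depending
only on $K$ is possible.

\section{Finite-time Analysis through a Single Quadratic Form}

\subsection{Proof of Theorem~\ref{thm:main}}
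The proof rests on two propositions. The first treats a fixed input
covariance. It replaces \cite[Proposition~10]{IP} and the analysis of
\cite{JP} behind it.

\begin{proposition}[Error of the LSE]\label{prop:lse}
Fix $U\succeq0$ and $N\ge1$, and let $x_0=0$. Suppose that
Assumption~\ref{ass:subg} holds with $\eta_t=Q_U^{-1/2}(Bu_t+w_t)$ for all
$t$. Let $\eps>0$, $\delta\in(0,1)$, and $\ell:=\log(1/\delta)+n_x$. If
\begin{equation}\label{eq:lsecond}
 \lmin(G_N(U))\ge10^6\nu^2\sigma^2\max\{\eps^{-2},\|T_N(U)\|^2\}\,\ell,
\end{equation}
then $\bbP(\|\what A_{N+1}-A\|>\eps)\le\delta$.
\hfill$\diamondsuit$
\end{proposition}

The idea is to study, for vectors $a,v$ and a scale $\tau>0$, the sum
\[
 \sum_{s=0}^N(v^\top x_s)\,(v^\top x_s-\tau a^\top w_s).
\]
By the normal equations, it vanishes at $v=\tau(\what A_{N+1}-A)^\top a$.
For fixed $(a,v)$, it is a quadratic form in the noise with mean
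$v^\top G_N(U)v$. If it is uniformly close to this mean, it can vanish only
at small $v$. Appendix~\ref{app:lse} gives the proof.

The second proposition is deterministic and is proved in
Appendix~\ref{app:design}.

\begin{proposition}[Design from an estimate]\label{prop:design}
If $\|A'-A\|\le\eps_0\le g^{-3/2}/4$, then $A'$ is stable. Every maximizer
$\what U$ of $J_{A'}$ over $\calU$ satisfies, for all $N\ge1$,
\[
 \lmin(G_N(\what U))\ge N(J^*-24\kappa g^{5/2}\eps_0)-\kappa g(g-1).
\]
\hfill$\diamondsuit$
\end{proposition}

\paragraph*{Proof of Theorem~\ref{thm:main}}
By \eqref{eq:initial} and Proposition~\ref{prop:lse}, the event
$\calE:=\{\|\what A_{t_0}-A\|\le\eps_0\}\in\calF_{t_0}$ has probability at
least $1-\delta/2$. Put $N:=t-1-t_0$. We have $J^*\le\kappa g$ by
\eqref{eq:basic}, so \eqref{eq:main} forces $N\ge1$. On $\calE$,
Proposition~\ref{prop:design} shows that $\bar A=\what A_{t_0}$ and
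\begin{align*}
 \lmin(G_N(\what U))
 &\ge(t-1)J^*-\kappa gt_0\\
 &\quad-24\kappa g^{5/2}(t-1)\eps_0-\kappa g(g-1)\\
 &\ge C\max\{\eps^{-2},\|T_N(\what U)\|^2\}\,L,
\end{align*}
where the last step uses \eqref{eq:main} and \eqref{eq:basic}. Now apply
Proposition~\ref{prop:lse} to the second phase, conditionally on
$\calF_{t_0}$. On $\calE$, it gives
$\bbP(\|\what A_t-A\|>\eps\mid\calF_{t_0})\le\delta/2$. The total failure
probability is thus at most $\delta$. The power constraint holds because
$U_0,\what U\in\calU$.
\hfill$\blacksquare$

\subsection{Removing the State Reset}
A nonzero initial state increases the expected Gram matrix and adds only a
linear term to the centered quadratic form. This gives the following
extension, proved in Appendix~\ref{app:reset}.

\begin{corollary}[No reset]\label{cor:reset}
Proposition~\ref{prop:lse} holds for every deterministic $x_0$. Consequently,
Theorem~\ref{thm:main} holds unchanged if the reset in step~3 of the
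algorithm is omitted.
\hfill$\diamondsuit$
\end{corollary}

\section{An Example with Rare Disturbances}\label{sec:example}

We show that a bound on $\eta_t$ alone does not yield
\cite[Theorem~9]{IP} with a constant $C$ depending only on $K$. Fix any
$C>0$ and let $q$ be large. Take
\[
 n_x=n_u=1,\quad A=0,\quad B=1,\quad \bar u=q-1 .
\]
Then $U_0=\what U=\bar u$, $g=1$, $G_N(\bar u)=Nq$, and
$J^*=\kappa=\bar\gamma=\|T_N(\bar u)\|^2=q$. Let the inputs be independent
and uniform on $[-\sqrt{3\bar u},\sqrt{3\bar u}]$. Let $w_t$ equal
$\pm\sqrt q$ with probability $1/(2q)$ each, and $0$ otherwise. Since
$|\eta_t|<3$, we may take $K=4$ for every $q$.

Choose $\eps=q^{-1/2}$, $\delta=q^{-2}$, $t_0=\lceil CL\rceil+1$, and
$t=3t_0$. Then $t=O(\log q)$, and the smallest $\eps_0$ satisfying
\eqref{eq:initial} is at most $q^{-1/2}$. For $q\ge192^2$, it follows that
$\eps_0\le1/4$ and that \eqref{eq:original} holds.

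Consider the event that $w_{t-1}\ne0$, all earlier $w_s$ vanish, and
$|u_{t-2}|\ge\sqrt q/2$. For large $q$, its probability is at least
$(1-1/q)^t/(2q)\ge1/(4q)>\delta$. On this event, $x_s=u_{s-1}$ for
$t_0<s<t$, so
\[
 |\what A_t-A|=\frac{|w_{t-1}u_{t-2}|}{\sum_{s=t_0}^{t-1}x_s^2}
 \ge\frac{q/2}{3qt}=\frac1{6t}.
\]
This exceeds $\eps$ for large $q$, and the conclusion fails. The strong input
hides the large values of $w_t$ in $\eta_t$, but they still enter the
estimation error.

\section{Conclusion}

We proved the upper bound of Ito and Proutiere from one tail estimate for a
quadratic form and two Lyapunov identities. Treating the normal equations as
a whole removes the self-normalized analysis, and the same argument dispenses
with independent noise components and with the state reset. The example above
shows that the tails of the process noise must enter the constant. We have
not determined the best dependence on $\nu$ and $\sigma$, and we made no
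attempt to optimize the numerical constants.

\appendices

\section{Proof of Proposition~\ref{prop:lse}}\label{app:lse}

We begin with the tail estimate. The treatment of the off-diagonal part
follows \cite{Ziemann}.

\begin{lemma}[Block quadratic forms]\label{lem:quad}
Let $\xi=(\xi_0,\ldots,\xi_N)$, where each vector $\xi_s$ is
$\calF_{s+1}$-measurable and $1$-sub-Gaussian given $\calF_s$. Let $H$ be a
deterministic symmetric matrix with diagonal blocks $H_s\succeq0$ such that
each $\bbE[\xi_s^\top H_s\xi_s\mid\calF_s]$ is deterministic. Put
$h_s:=\trace(H_s)$, and let $\alpha>0$ satisfy
\[
 \max\Bigl\{\|H\|,\ \|H\|_{\rm F}^2,\ \max_sh_s,\ \sum_sh_s^2\Bigr\}
 \le\alpha .
\]
Then $Z:=\xi^\top H\xi-\bbE[\xi^\top H\xi]$ satisfies
$\bbP(|Z|>r)\le2e^{-r^2/(112\alpha)}$ for $0<r\le1$.
\hfill$\diamondsuit$
\end{lemma}

\begin{proof}
If $X$ is a $1$-sub-Gaussian scalar and $\zeta$ is an independent standard
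Gaussian, then
\[
 \bbE[e^{X^2/4}]=\bbE[e^{\zeta X/\sqrt2}]\le\bbE[e^{\zeta^2/4}]=\sqrt2 .
\]
By convexity, $\bbE[e^{Y/4}]\le\sqrt2$ for every convex combination $Y$ of
such squares $X^2$, independent or not. For $|\theta|\le1/4$, comparing power
series gives $e^{\theta Y}\le1+\theta Y+16\theta^2(e^{Y/4}-1)$. Since
$16(\sqrt2-1)<7$, we obtain
\begin{equation}\label{eq:scalar}
 \bbE[e^{\theta(Y-\bbE[Y])}]\le e^{7\theta^2},\qquad|\theta|\le1/4 .
\end{equation}

Let $H^\circ$ be $H$ with its diagonal blocks set to zero. The variable
$Z_2:=\xi^\top H^\circ\xi$ has mean zero, so $Z=Z_1+Z_2$, where $Z_1$ is the
sum of the centered terms $\xi_s^\top H_s\xi_s$. We claim that
\begin{equation}\label{eq:parts}
 \bbE[e^{\theta Z_j}]\le e^{7\alpha\theta^2},\qquad
 |\theta|\le1/(8\alpha),\quad j=1,2 .
\end{equation}
By the spectral theorem, $\xi_s^\top H_s\xi_s=h_sY_s$, where $Y_s$ is a
convex combination as above, conditionally on $\calF_s$. Applying
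\eqref{eq:scalar} conditionally for $s=N,\ldots,0$ proves \eqref{eq:parts}
for $Z_1$.

The form $Z_2$ is affine in each $\xi_s$. Replace $\xi_N,\ldots,\xi_0$, in
this order, by independent standard Gaussian vectors. When $\xi_s$ is
replaced, condition on $\calF_s$ and on the Gaussians already inserted. The
definition of sub-Gaussianity then says that $\bbE[e^{\theta Z_2}]$ does not
decrease. Let $\mu_i$ be the eigenvalues of $H^\circ$, which sum to zero. By
rotation invariance, the final form has the law of
$\sum_i\mu_i(\zeta_i^2-1)$ with independent standard Gaussians $\zeta_i$.
Since $|\mu_i|\le2\alpha$ and $\sum_i\mu_i^2\le\alpha$, inequality
\eqref{eq:scalar} proves \eqref{eq:parts} for $Z_2$.

By Cauchy--Schwarz, $\bbE[e^{\theta Z}]\le e^{28\alpha\theta^2}$ for
$|\theta|\le1/(16\alpha)$. Markov's inequality with
$\theta=\pm r/(56\alpha)$ finishes the proof.
\end{proof}

\paragraph*{Proof of Proposition~\ref{prop:lse}}
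Write $G:=G_N(U)$, $T:=T_N(U)$, $\lambda:=\lmin(G)$, and
$\tau:=1/(\eps\sqrt\lambda)$. The matrices
\[
 V:=\sum_{s=0}^Nx_sx_s^\top,\qquad S:=\sum_{s=0}^Nw_sx_s^\top
\]
have means $G$ and $0$. For $a,b\in\bbR^{n_x}$, put $v:=G^{-1/2}b$ and
\[
 f(a,b):=v^\top Vv-\tau a^\top Sv-\|b\|^2 .
\]
This is a random quadratic form on $\bbR^{2n_x}$ with mean zero.

\emph{Step 1: A small form gives a small error.}
Suppose that
\begin{equation}\label{eq:good}
 |f(a,b)|\le\tfrac12(\|a\|^2+\|b\|^2)\quad\text{for all }a,b .
\end{equation}
Taking $a=0$ gives $V\succeq G/2$, so $\what A_{N+1}-A=SV^{-1}$. Given a unit
vector $a$, choose $b$ so that $v=\tau V^{-1}S^\top a$. The first two terms
of $f(a,b)$ then cancel, and \eqref{eq:good} gives $\|b\|\le1$. Hence
\[
 \|(\what A_{N+1}-A)^\top a\|=\|v\|/\tau\le1/(\tau\sqrt\lambda)=\eps .
\]
It remains to show that \eqref{eq:good} holds with probability at least
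$1-\delta$.

\emph{Step 2: One direction.}
Fix $(a,b)$ with $\|a\|^2+\|b\|^2=1$. By Cauchy--Schwarz, the vector
\[
 \xi_s:=\frac1{\sqrt2}
 \begin{bmatrix}\eta_s/\nu\\ a^\top w_s/\sigma\end{bmatrix}
 \in\bbR^{n_x+1}
\]
is $1$-sub-Gaussian given $\calF_s$. Define matrices $M$ and $R$, with rows
and block columns indexed by $0,\ldots,N$, whose only nonzero blocks are
\begin{align*}
 M_{rs}&:=\sqrt2\,\nu\,
 \bigl[\,v^\top A^{r-1-s}Q_U^{1/2}\quad 0\,\bigr],\qquad s<r,\\
 R_{ss}&:=\sqrt2\,\sigma\,\bigl[\,0\quad\tau\,\bigr].
\end{align*}
Then $(M\xi)_r=v^\top x_r$ and $(R\xi)_r=\tau a^\top w_r$. With $H$ the
symmetric part of $M^\top(M-R)$, we therefore have
\[
 f(a,b)=\xi^\top H\xi-\bbE[\xi^\top H\xi]=:Z .
\]
Up to zero rows and columns, $M$ equals $\sqrt2\,\nu(I\otimes v^\top)T$, and
$\|v\|^2\le1/\lambda$. Setting
$\beta:=2\sigma^2\max\{\eps^{-2},\|T\|^2\}/\lambda$, we get
\begin{equation}\label{eq:norms}
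 \begin{gathered}
 \|M\|^2\le\beta,\qquad\|R\|^2\le\beta,\\
 \|M\|_{\rm F}^2=2\nu^2v^\top G_N(U)v\le2\nu^2 .
 \end{gathered}
\end{equation}
Thus $\|H\|\le2\beta$ and
$\|H\|_{\rm F}^2\le\|M\|_{\rm F}^2\|M-R\|^2\le8\nu^2\beta$.

Let $M_s$ and $R_s$ denote the $s$th block columns. By causality, $M_s$ is
supported on the rows $r>s$, whereas $R_s$ is supported on row $s$. Hence
$H_s=M_s^\top M_s\succeq0$. The term $\xi_s^\top H_s\xi_s$ involves only
$\eta_s$, so its conditional mean is deterministic. By time invariance, the
nonzero blocks of $M_s$ form a subfamily of the blocks in the last row of
$M$. Therefore
\[
 h_s=\|M_s\|_{\rm F}^2\le\|M\|^2\le\beta,\qquad
 \sum_sh_s^2\le2\nu^2\beta .
\]
Lemma~\ref{lem:quad} now applies with $\alpha:=8\nu^2\beta$. Condition
\eqref{eq:lsecond} says that $1/\alpha\ge62500\,\ell$, and so
\begin{equation}\label{eq:point}
 \bbP(|Z|>1/8)\le2e^{-1/(7168\alpha)}\le2e^{-8\ell}.
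\end{equation}

\emph{Step 3: All directions.}
The unit sphere of $\bbR^{2n_x}$ has a $1/4$-net with at most $9^{2n_x}$
points \cite[Corollary~4.2.13]{Vershynin}. Let $m$ be the maximum of $|f|$ on
the sphere. As $f$ is quadratic, $|f(p)-f(p')|\le2m\|p-p'\|$ for unit vectors
$p,p'$, so $|f|\ge m/2$ at some point of the net. If \eqref{eq:good} fails,
then $|f|>1/4$ at that point. By \eqref{eq:point}, this has probability at
most $2\cdot81^{n_x}e^{-8\ell}\le\delta/2$.
\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:design}}\label{app:design}

The map $\calL(Y):=\sum_{k\ge0}A^kY(A^k)^\top$ inverts
$Y\mapsto Y-AYA^\top$. It preserves the semidefinite order and sends $I$ to
$\Gamma$, so $\|\calL(Y)\|\le g\|Y\|$ for symmetric $Y$. Put
$D(Y):=A'YA'^\top-AYA^\top$. Since $AA^\top\preceq\Gamma$, we have
\[
 \|D(Y)\|\le(2\|A\|+\eps_0)\eps_0\|Y\|\le3\sqrt g\,\eps_0\|Y\| .
\]
In particular, $\Gamma-A'\Gamma A'^\top=I-D(\Gamma)\succeq I/4$, and $A'$ is
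stable by Lyapunov's criterion.

Fix $U\in\calU$, and let $P:=P_A(U)$ and $P':=P_{A'}(U)$. Subtracting their
Lyapunov equations gives the first identity,
\[
 P'-P=\calL(D(P')).
\]
Together with \eqref{eq:basic}, it yields
\[
 \|P'-P\|\le3g^{3/2}\eps_0\,(\kappa g+\|P'-P\|).
\]
As $3g^{3/2}\eps_0\le3/4$, we get $\|P'-P\|\le12\kappa g^{5/2}\eps_0$. The
objectives $J_A$ and $J_{A'}$ thus differ by at most this amount on $\calU$,
so
\[
 J_A(\what U)\ge J^*-24\kappa g^{5/2}\eps_0 .
\]

The second identity is
\[
 G_N(U)=NP-\sum_{s=1}^NA^sP(A^s)^\top .
\]
Since $P\preceq\kappa gI$, it gives
$G_N(U)\succeq NP-\kappa g(\Gamma-I)$. Taking $U=\what U$ and comparing
smallest eigenvalues proves the claim.
\hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:reset}}\label{app:reset}

In Appendix~\ref{app:lse}, keep $\lambda=\lmin(G_N(U))$ but redefine
\[
 G:=\bbE[V]=G_N(U)+\sum_{s=0}^NA^sx_0x_0^\top(A^s)^\top .
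\]
We still have $G\succeq\lambda I$, so Step~1 is unchanged. In Step~2, let
$d:=(v^\top A^rx_0)_{r=0}^N$. Then
$v^\top G_N(U)v+\|d\|^2=\|b\|^2\le1$, so \eqref{eq:norms} and
\eqref{eq:point} remain valid for $Z=\xi^\top H\xi-v^\top G_N(U)v$. Now
$v^\top x_r=(M\xi+d)_r$, and hence
\[
 f(a,b)=Z+d^\top(2M-R)\xi .
\]
The stacked vector $\xi$ is $1$-sub-Gaussian by successive conditioning, so
the last term is $3\sqrt\beta$-sub-Gaussian. Its absolute value exceeds $1/8$
with probability at most $2e^{-1/(1152\beta)}\le2e^{-8\ell}$. Thus
$\bbP(|f(a,b)|>1/4)\le4e^{-8\ell}$, and Step~3 bounds the failure probability
by $\delta$.

Finally, $x_{t_0}$ is $\calF_{t_0}$-measurable. The conditional application
of Proposition~\ref{prop:lse} in the proof of Theorem~\ref{thm:main} is
therefore valid without the reset.
\hfill$\blacksquare$

\end{document}
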